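\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vc}{vc}

\begin{document}

\title{Near-Optimal Sensor Deployment for\\ Network-like Environments}
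\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greco, Gaeta and Piccoli gave a two-step procedure for deploying sensors on a
network. Their main theorem says that it approaches the set of critical points
of the coverage objective. We give a two-step procedure that also comes within
a factor $1-\eps$ of the global optimum. The first step is a randomized
approximation scheme for an arbitrary non-increasing, nonnegative performance
function. On an input of length $n$ it takes time $2^{O(1/\eps)}n^{O(1)}$ for
planar sensors of limited range, $2^{O(\eps^{-1}\log^{3}(1/\eps))}n^{O(1)}$
for all planar sensors, and $2^{O(1/\eps^{d-1})}n^{O(1)}$ in every fixed
dimension $d\geq3$. The best earlier bound for a general performance function,
due to Backurs and Har-Peled, is $(n/\eps)^{O(1/\eps^{d+1})}$. The second step
is a gradient ascent along the network. On a collapsed network it converges to
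a single critical point whenever the performance function is continuously
differentiable. On a full network a variant of it accepts discontinuous
performance functions.

A family of grid-like networks shows that an exponent $o(1/\eps^{d-1})$ in the
first step would give a subexponential algorithm for gap vertex cover.
\end{abstract}

\section{Introduction}

Suppose that a few hundred detectors must watch the streets of a town, or the
corridors and stairways of a terminal with several floors. Each detector
serves nearby points well and distant points poorly. If the detectors keep
moving in directions that improve the total service, they eventually slow down.
At that stage the operator would like to know whether they will settle at
definite positions, and how much service is lost in comparison with the best
placement. This paper addresses both questions.

\subsection{Static Deployment and Approximation Schemes}

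In the static problem we choose a set $\cP$ of $m$ positions to maximize
$\sum_b\phi_b f(\dist(b,\cP))$, where $b$ runs over weighted demand points and
$f\geq0$ is non-increasing. The greedy algorithm attains a fraction $1-1/e$ of
the optimum \cite{CFN}. In low dimension, local search attains $1-\eps$. This
was shown by Chaplick, De, Ravsky and Spoerhase \cite{CDRS} for planar coverage
problems, and by Backurs and Har-Peled \cite{BH} for arbitrary $f$ and freely
placed sensors in $\mathbb{R}^d$. The latter result is the closest to ours. Its
running time for fixed $d$ is $(n/\eps)^{O(1/\eps^{d+1})}$, so the degree of
the polynomial grows with the accuracy. Its authors ask whether a similar
result holds for $d>2$ when sensors must be placed at demand points
\cite[Section 6]{BH}.

Faster schemes are known in special cases. For planar disk sensors, where $f$
is an indicator function, de Berg, Cabello and Har-Peled \cite{BCH} obtain time
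$n(m/\eps)^{O(\sqrt m)}$. Jin et al.\ \cite{Jin} obtain near-linear time, with
a factor $\eps^{-O(1/\eps^2)}$ for disks and $\eps^{-O(1/\eps)}$ for
rectangles. Bhore, Chan and Manurangsi \cite{BCM} approximate maximum coverage
in bounded VC-dimension in time exponential in $\tilde O(m/\eps)$. For the
$k$-median and $k$-means minimization problems, nearly matching upper and
conditional lower bounds on the dependence on $\eps$ are given in \cite{CKSS}.
Those two objectives change little when distances are slightly distorted. Ours
does not have this property, since $f$ may jump.

\subsection{Dynamic Deployment and Convergence of the Iterates}

Mobile sensors are commonly steered by an ascent based on Voronoi cells, as in
Cort\'es, Mart\'{\i}nez and Bullo \cite{CMB}. The usual conclusion is that the
distance to the set of critical points tends to zero. Convergence to one point
is known under convexity-type assumptions on the loss \cite{ABJK}, and under
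analyticity assumptions that yield a Kurdyka--{\L}ojasiewicz inequality
\cite{PCP}. Sadeghi, Asghar and Smith \cite{SAS} give distributed algorithms
with a constant-factor guarantee for subadditive sensing costs.

\subsection{Network-like Environments and Paper Contributions}

Greco, Gaeta and Piccoli \cite{GGP} study sensors confined to a planar network
of segments. The demand is either spread along the segments (the \emph{full
network}) or concentrated at finitely many barycenters (the \emph{collapsed
network}). An off-line step supplies the starting point for an on-line gradient
ascent. Their main theorem, stated once for each model, assumes that $f$ has
locally bounded second derivatives. It concludes that, for suitable step
sizes, the objective does not decrease and the iterates approach the critical
set. It gives no bound on the value attained.

We keep the two-step design and strengthen the theorem as follows.

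\begin{description}
\item[i)] The value attained is at least $1-\eps$ times the global optimum.
The off-line step that ensures this takes time $2^{O(1/\eps^{d-1})}n^{O(1)}$.
For planar sensors that are not of limited range the exponent has an extra
factor $\log^3(1/\eps)$ (Theorem~\ref{th:first}). This is our main result. It
improves the bound of \cite{BH} and answers the question quoted above.

\item[ii)] On a collapsed network, for $f$ merely of class $C^1$, the whole
sequence of iterates converges to one critical point. This point is a local
maximum if $f$ is analytic (Theorem~\ref{th:collapsed}).

\item[iii)] On a full network, monotonicity, near-optimality and a
derivative-free form of criticality hold even for discontinuous $f$
(Theorem~\ref{th:full}).
\end{description}

Unlike the scheme of \cite{BH}, ours is randomized. Unlike that of \cite{Jin},
it is not near-linear in $n$.

Several of our tools are borrowed. Dynamic programming on a shifted quadtree is
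due to Arora \cite{Arora}, and was applied to fat objects by Chan \cite{Chan}.
Adapting the precision on a cell boundary to the number of crossings is an
idea of Kisfaludi-Bak, Nederlof and W\k{e}grzycki \cite{KNW} for the traveling
salesman problem. Extra centers that shield one region from another appear in
\cite{BhH,BH}. Trial moves accepted on sufficient increase come from direct
search \cite{KLT}. The new ingredient is Lemma~\ref{lem:structure}. It
describes a nearly optimal deployment by about $1/\eps^{d-1}$ bits per quadtree
cell, at all scales at once, without rounding any distance.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:collapsed} treats
both steps on a collapsed network, and Section~\ref{sec:full} passes to the
full network. Section~\ref{sec:hard} constructs hard instances, and
Section~\ref{sec:concl} lists what remains open. Two standard geometric lemmas
are proved in the Appendix.

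\section{Preliminaries and Problem Formulation\label{sec:prelim}}

The dimension $d\geq2$ is fixed, and implicit constants may depend on it. The
setting of \cite{GGP} is $d=2$.

\begin{definition}
A network $\cN\subset\mathbb{R}^d$ is the union of a finite set $\cS$ of
segments with pairwise disjoint interiors. For $r>0$, divide each segment of
length $\ell$ into $\lceil\ell/r\rceil$ equal parts. The midpoints of the parts
are called barycenters, and they form the $r$-collapsed network. Their number
is denoted by $N$.
\end{definition}

\begin{definition}
A performance function is a non-increasing, right-continuous map
$f:[0,\infty)\to[0,\infty)$ with $f(0)>0$. It has limited range if, for some
$0<R_0\leq R$, it is Lipschitz on $[0,R_0]$ and vanishes on $[R,\infty)$.
\end{definition}

Every performance function of \cite{GGP} with a finite sensing radius has
limited range, whatever its jumps. If $f$ takes negative values on
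$[0,\diam\cN]$, one adds a constant to it, and approximation ratios then refer
to the shifted function.

For $\cP=(p_1,\ldots,p_m)\in\cN^m$ the multi-center function and its optimal
value are
\[
\cH(\cP)=\int_{\cN}f(\dist(b,\cP))\,d\mu(b),\qquad
\cH^*=\sup_{\cP\in\cN^m}\cH(\cP).
\]
On the full network, $\mu$ has a bounded measurable density $\phi\geq0$ with
respect to arc length. On a collapsed network, $\mu$ gives a weight
$\phi_b\geq0$ to each barycenter $b$. A \emph{Voronoi partition}
$V_1,\ldots,V_m$ assigns each demand point to a nearest sensor. It is
\emph{lexicographic} if ties go to the lowest index.

To discuss running times we must say how a collapsed instance is presented.

\begin{assumption}\label{ass:input}
Coordinates and weights are rational. For a tolerance $\eta$ of order
$\eps f(0)/N$ chosen by the algorithm, $f$ is supplied as a step function
$\tilde f=\sum_j\alpha_j1_{[0,\rho_j)}$ with rational $\alpha_j,\rho_j>0$, such
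that $\tilde f\leq f$ everywhere and $f-\tilde f\leq\eta$ on $[0,\diam\cN]$.
The total bit length of the segments, barycenters, weights and $\tilde f$ is
denoted by $n$.
\end{assumption}

If the jumps of $f$ occur at rational distances, such an $\tilde f$ exists with
$O(N/\eps)$ steps. We may assume $m<N$, since otherwise every barycenter can
receive a sensor.

\section{Deployment over a Collapsed Network\label{sec:collapsed}}

\subsection{Sensors Placed Off-line\label{sec:first}}

For $0<\eps<1/2$ put
\[
\Psi(\eps)=
\begin{cases}
1/\eps^{d-1}&\text{if $d\geq3$ (case A),}\\
\eps^{-1}\log^3(1/\eps)&\text{if $d=2$ and $f$ is arbitrary (case B),}\\
1/\eps&\text{if $d=2$ and $f$ has limited range (case C).}
\end{cases}
\]

\begin{theorem}\label{th:first}
Under Assumption~\ref{ass:input}, there is a randomized algorithm that runs in
time $2^{O(\Psi(\eps))}n^{O(1)}$ and, with probability at least $1/2$, returns
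$\cP\in\cN^m$ with $\cH(\cP)\geq(1-\eps)\cH^*$. The constants depend only on
$d$, except that in case C the constant in $O(\Psi(\eps))$ also depends on $f$.
\end{theorem}

The proof occupies this subsection. It suffices to obtain the ratio
$1-O(\eps)$ and then rescale $\eps$. We use an exponent $\beta$ and a power of
two $k\geq2$:
\[
\begin{array}{c|ccc}
&\text{A}&\text{B}&\text{C}\\\hline
\beta&3/2&1&2/3\\
k&\Theta(1/\eps)&\Theta(\eps^{-1}\log(1/\eps))&\Theta(1/\eps)
\end{array}
\]
We also use a constant $t_0\geq1$. It equals $1$ in cases A and B, and is fixed
at the end of the proof in case C. Sums over $u$ and $t$ run over powers of
two.

\paragraph{Weighted balls.}
Take $\eta\leq\eps f(0)/N$. Let $\cB$ consist of the open balls with center at
a barycenter $b$ and radius $\rho_j$, with weight $w=\phi_b\alpha_j$. For a set
$Y$ of points let $\cB(Y)$ be the set of balls hit by $Y$, and put
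\[
W(Y)=w(\cB(Y))=\sum_b\phi_b\tilde f(\dist(b,Y)).
\]
Since $\cH^*\geq f(0)\max_b\phi_b$, we have
\begin{equation}\label{eq:HW}
0\leq\cH-W\leq\eta\sum_b\phi_b\leq\eps\cH^*.
\end{equation}
The bounding spheres cut the segments into polynomially many open pieces. Let
$X$ consist of the barycenters and one rational point, of polynomial length, in
each piece. As the balls are open, for every $y\in\cN$ there is $x\in X$ with
$\cB(y)\subseteq\cB(x)$. Hence
\[
W^*:=\max\{W(Y):Y\subseteq X,\ |Y|\leq m\}\geq(1-\eps)\cH^*.
\]

A set $Y\subseteq X$ with more than $m$ points can be \emph{pruned}: assign
each ball of $\cB(Y)$ to one point that hits it, and keep the $m$ points with
the largest assigned weight. This retains a fraction at least $m/|Y|$ of
$W(Y)$. In particular,
\begin{equation}\label{eq:prune}
W(Y)\leq\max(1,|Y|/m)\,W^*.
\end{equation}

Choose greedily a set $G\subseteq X$ of $\lfloor m/k\rfloor$ points. The greedy
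gains do not increase, and the first $\lfloor m/k\rfloor+1\leq m$ of them add
up to at most $W^*$. Therefore
\begin{equation}\label{eq:ply}
w(\cB(x)\setminus\cB(G))\leq kW^*/m\qquad\text{for all }x\in X.
\end{equation}

\paragraph{The shifted grid.}
The \emph{scale} $s(B)$ of a ball is the power of two with
$s(B)/2<\diam B\leq s(B)$. In cases A and B, let $\sigma=s_0$ be the largest
scale. In case C, take powers of two $\sigma\in[2R,4R)$ and
$s_0\in(R_0/2,R_0]$. In all cases every scale is at most $\sigma$. After
dilating by a power of two and translating, we may assume that $s_0$ and all
scales are at least $1$, that distinct points of $X$ are more than $\sqrt d$
apart, and that $X\subset[0,D)^d$ for a power of two $D\geq\sigma$. Here
$\log D$ is polynomial in $n$.

Draw $\xi$ uniformly from $\{0,\ldots,kD-1\}^d$. The \emph{root} is the cube
$\xi+[-kD,kD)^d$, which contains $X$. Divide it repeatedly into $2^d$ equal
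half-open \emph{subcubes}, down to side $1$. A \emph{cell} is a cube of this
hierarchy that contains a point of $X$. We write $s(q)$ for the side of a cell
$q$, and set $s(x)=0$ for a point $x$.

A ball $B$ is \emph{badly cut} if it lies in no cube of the grid with origin
$\xi$ and side $ks(B)$. Each coordinate projection of $B$ contains at most
$s(B)$ integers, so this happens with probability at most $d/k$. Let $\cB'$ be
the set of balls that are neither badly cut nor hit by $G$, and write
$\cB'(Y)=\cB'\cap\cB(Y)$. For a cell $Q$ define
\begin{align*}
\cK(Q)&=\{B\in\cB':B\cap Q\neq\emptyset,\ B\not\subseteq Q\},\\
\cL(Q)&=\{B\in\cB':B\cap Q\neq\emptyset,\ s(B)>s(Q)\}\subseteq\cK(Q).
\end{align*}
Because badly cut balls were removed,
\begin{equation}\label{eq:cross}
B\in\cK(Q)\ \Longrightarrow\ s(B)>s(Q)/k.
\end{equation}
By Lemma~\ref{lem:pierce} in the Appendix, $\cL(Q)$ can be hit by $C_0=C_0(d)$
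barycenters.

For a cell $q$ of side $s\leq\sigma$, let $u(q)$ be the least
$u\in\{1,2,4,\ldots,k\}$ such that $q$ touches the boundary of the cell of side
$ks/u$ that contains it. The residue $\xi\bmod s$ determines all cells of side
at most $s$. Given this residue, the position of $q$ within its ancestor of
side $ks/u$ is uniform. If $q$ touches the boundary of an ancestor, it also
touches the boundary of every cell in between. Thus, for all $v>0$,
\begin{equation}\label{eq:prob}
\Pr[\,u(q)\leq v\mid\xi\bmod s\,]\leq 2dv/k.
\end{equation}

\paragraph{Short descriptions.}
Let $x$ be a point of $X$ or a cell, and let $h\in\{1,2,4,\ldots,\sigma\}$. The
corresponding \emph{atom} is
\[
A(x,h)=\{B\in\cB':B\cap x\neq\emptyset,\ s(x)<s(B)\leq h\}.
\]
For a cell $Q$, let $\cW(Q)$ be the set of cells $q\subseteq Q$ that touch the
boundary of $Q$ and have side at least $s(Q)/k$. It includes $Q$ itself. The
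\emph{relative size} of $q\in\cW(Q)$ is $u=ks(q)/s(Q)\in[1,k]$. Put
$\cR(Q,Q)=\cK(Q)$, and for $q\neq Q$ put
\[
\cR(Q,q)=\{B\in\cK(Q):B\cap q\neq\emptyset,\ s(B)\leq s(q)\}.
\]
Among the intersections of atoms with $\cR(Q,q)$, select greedily a maximal
family whose pairwise symmetric differences weigh more than
\begin{equation}\label{eq:tol}
u^{-d-4}\,w(\cR(Q,q)).
\end{equation}
Its members are the \emph{codewords} of $(Q,q)$. Every such intersection
differs from some codeword by weight at most (\ref{eq:tol}). By
Lemma~\ref{lem:pack} there are at most $(2u)^{O(1)}$ codewords.

Let $C_1=2^{d+3}t_0$. Define $\cF(Q)$ as the family of all unions formed by
taking, for each $q\in\cW(Q)$ of relative size $u$, at most $C_1u^\beta$
codewords of $(Q,q)$. At most $2d(k/u)^{d-1}$ cells of $\cW(Q)$ have relative
size $u$. So the logarithm of the number of these choices is
\begin{equation}\label{eq:bits}
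O\Big(\sum_{u\leq k}(k/u)^{d-1}u^\beta\log(2u)\Big)=O(\Psi(\eps)).
\end{equation}
Indeed, the sum is $O(k^{d-1})$ when $\beta<d-1$, and it is $O(k\log^2k)$ in
case B.

\begin{definition}
A plan is a rooted tree whose nodes are cells or points of $X$, and whose root
is the root cell. Points have no children. The children of a cell $Q$ are
contained in pairwise different subcubes of $Q$. Some cells are marked as
bought. Each point $x$ has the label $S_x=\cB'(x)$, and each cell $Q$ has a
label $S_Q\in\cF(Q)$. Let $U_Q$ be the union of the labels of the children of
$Q$, together with $\cL(Q)$ if $Q$ is bought.

The cost of the plan is its number of points plus $C_0$ times its number of
bought cells. Its score is
\[
w(S_{\mathrm{root}})+\sum_{\text{cells }Q\text{ of the plan}}
\big[w(U_Q\setminus\cK(Q))-w(S_Q\setminus U_Q)\big].
\]
\end{definition}

A label is a claim about which crossing balls are served from $Q$. The negative
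terms pay for claims that have no support.

\begin{lemma}\label{lem:dp}
In time $2^{O(\Psi(\eps))}n^{O(1)}$ one can compute $Y\subseteq X$ with
$|Y|\leq m$ and the following property. If $z,\lambda\geq0$ and some plan has
cost at most $m+z$ and score at least $W^*-W(G)-\lambda$, then
\[
W(Y)\geq W^*-\lambda-(z/m+1/k)W^*.
\]
\end{lemma}

\begin{proof}
Given a plan, let $Y_0$ consist of its points and, for each bought cell $Q$, at
most $C_0$ barycenters that hit $\cL(Q)$. Then $|Y_0|$ is at most the cost. We
claim that the score is at most $w(\cB'(Y_0))$.

Suppose $B\in U_Q\setminus\cK(Q)$. Then $B\subseteq Q$, and $B$ meets a child of
$Q$ without being contained in it. The children are disjoint, so $Q$ is the
smallest node containing $B$. If instead $B\in S_{\mathrm{root}}$, no node
contains $B$. Hence each ball is counted positively at most once. If a counted
ball is not hit by $Y_0$, take a lowest node whose label contains it. This node
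is a cell $Q$, and the ball lies in $S_Q\setminus U_Q$, so its weight is also
subtracted. The claim follows.

For each node, label and cost, compute the best sum of the bracketed terms over
subtrees with these data, working from small cells to large ones. An entry is
obtained by trying all choices of at most $2^d$ entries for the children, with
the cell bought or not. The numbers of cells, atoms and costs are polynomial,
so (\ref{eq:bits}) gives the running time. For every cost take a plan of maximal
score, and prune $G\cup Y_0$ if it has more than $m$ points. Return the best of
the resulting sets. Since $\cB'$ is disjoint from $\cB(G)$, its value is at
least $(W^*-\lambda)\,m/(m+z+m/k)$, which implies the assertion.
\end{proof}

\paragraph{Bundles.}
It remains to show that a good plan exists. Fix $P\subseteq X$, independently
of $\xi$, with $|P|\leq m$ and $W(P)=W^*$. A cell is \emph{branching} if at
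least two of its subcubes meet $P$. Let $\cA$ consist of the root, the
branching cells, and the cells of side $\sigma$ or $s_0$ that meet $P$. Then
$|\cA|\leq3m$. For $s\leq\sigma$, the members of $\cA$ of side $s$ are
determined by $\xi\bmod s$.

We group $P$ into \emph{bundles}. Initially each point is a \emph{free} bundle
of size $1$. Process the cells of side at most $\sigma$ from small to large.
While the current cell $q$ contains two free bundles of equal size, merge them,
breaking ties by a fixed ordering of $P$. The two bundles \emph{end} at $q$ and
cease to be free. Their union is a free bundle \emph{born} at $q$. A bundle
that is still free after its cell of side $\sigma$ has been processed ends at
that cell.

Bundles of size $t$ are disjoint, so there are at most $m/t$ of them. A
processed cell contains at most one free bundle of each size, so merges occur
only in branching cells. Let $c_t$ count the bundles of size $t$ in $q$ that
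are free at some moment while $q$ is processed. Then $c_1\leq2^d$ and
$c_{2t}\leq2^d+c_t/2$. Hence at most $2^{d+1}$ bundles of each size end at $q$.

A bundle of size $t$ that ends at $q$ is \emph{good} if
$t\leq t_0u(q)^\beta$, and \emph{bad} otherwise. Singletons are good. The
bundles that end at cells of side $s$ are determined by $\xi\bmod s$. Given
this residue, (\ref{eq:prob}) shows that such a bundle of size $t$ is bad with
probability at most
\begin{equation}\label{eq:bad}
\pi_t=\min\{1,\,2d\,t^{1/\beta}/k\}.
\end{equation}

\begin{lemma}\label{lem:structure}
There is a random variable $\Lambda\geq0$ with $\E\Lambda=O(W^*/k)$ such that
the following holds for every $\xi$. Let $P'\subseteq P$, and let
$Z_0\subseteq\cA$ be a set of cells of side at most $\sigma$ that includes the
birth cell of every bad bundle. Then some plan has cost at most
$|P'|+2C_0|Z_0|$ and score at least
\[
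w\Big(\cB'(P')\cup\bigcup_{q\in Z_0}\cL(q)\Big)-\Lambda.
\]
\end{lemma}

\begin{proof}
Within each cell of side $\sigma$, close $Z_0$ under least common ancestors.
The resulting set $Z$ satisfies $|Z|\leq2|Z_0|$. The added cells are branching,
so $Z\subseteq\cA$. The plan has node set $\cA\cup P'$, ordered by inclusion,
and the bought cells are those of $Z$. The children of a cell lie in different
subcubes, because $\cA$ contains all branching cells. The cost is as stated. We
must choose the labels.

\emph{Step 1: items and hosts.}
Call the elements of $P'\cup Z$ \emph{items}. The \emph{host} of $p\in P'$ is
the cell at which the largest good bundle containing $p$ ends. The host of
$x\in Z$ is the smallest member of $Z$ that properly contains $x$. If there is
none, it is the cell of side $\sigma$ that contains $x$.

Every host of side less than $\sigma$ belongs to $Z$. For the host of a point,
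this is because the good bundle is merged there into a bad one. In particular,
all hosts belong to $\cA$.

Put $A_x=A(x,s(\mathrm{host}(x)))$. Suppose that $B\in\cB'$ meets an item $x$
and that $s(B)>s(x)$. Either $B\in A_x$, or the host of $x$ is a strictly larger
item that meets $B$ and has side less than $s(B)$. Repeating this argument
gives
\begin{equation}\label{eq:cover}
\bigcup_xA_x\ \supseteq\ \cB'(P')\cup\bigcup_{q\in Z}\cL(q).
\end{equation}

\emph{Step 2: counting items.}
A cell $q$ hosts at most $2^{d+2}t_0u(q)^\beta$ points. Indeed, the good
bundles that end at $q$ have sizes that are powers of two not exceeding
$t_0u(q)^\beta$, and at most $2^{d+1}$ have any one size. Also, $q$ hosts at
most $2^d+1$ cells: possibly itself, and in each subcube the largest member of
$Z$ contained in that subcube. This member is unique by the closure property.

Next, a cell $Q$ contains at most $2t_0k^\beta+1$ items whose host properly
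contains $Q$. At most one of them is a cell, again by the closure property. If
$p$ is such a point, the bundle of $p$ that is free after $Q$ has been
processed is contained in a good bundle. So its size is at most $t_0k^\beta$.
As $Q$ then contains at most one free bundle of each size, the bound follows.

\emph{Step 3: exact labels.}
For $Q\in\cA$ put $T_Q=\cK(Q)\cap\bigcup_{x\subseteq Q}A_x$, the union being
over the items contained in $Q$. Evaluate the score with these sets as labels,
ignoring for now the requirement that they lie in $\cF(Q)$.

Let $B\in A_x\cap\cK(Q)$ with $x\subseteq Q$. If $x=Q$, then $Q$ is bought and
$B\in\cL(Q)$. Otherwise $B$ is in the label of the child of $Q$ that contains
$x$. Thus all negative terms vanish.

Now let $B\in A_x$, so that $B\not\subseteq x$. If the root does not contain
$B$, then $B\in T_{\mathrm{root}}$. Otherwise let $Q$ be the lowest node above
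$x$ that contains $B$. Then $B$ is in the label of a child of $Q$, and it is
counted at $Q$. So the score is at least $w(\bigcup_xA_x)$.

\emph{Step 4: rounding the labels.}
Fix $Q\in\cA$ and consider the items $x\subseteq Q$ with
$A_x\cap\cK(Q)\neq\emptyset$. Assign $x$ to its host $q$ if $q\subsetneq Q$,
and to $q=Q$ otherwise.

In the first case, an open ball of diameter at most $s(q)$ meets both $q$ and
the complement of $Q$. Hence $q$ touches the boundary of $Q$, and
$s(q)>s(Q)/k$ by (\ref{eq:cross}). So $q\in\cW(Q)$, and its relative size $u$
is at least $u(q)$.

In both cases $A_x\cap\cK(Q)=A_x\cap\cR(Q,q)$. By Step 2, at most $C_1u^\beta$
items are assigned to $q$. Replace each set $A_x\cap\cR(Q,q)$ by a nearest
codeword, and let $S_Q$ be the union of the chosen codewords. Then
$S_Q\in\cF(Q)$, and $w(S_Q\triangle T_Q)\leq e_Q$, where
\[
e_Q=C_1k^{\beta-d-4}w(\cK(Q))+
C_1\sum_{\substack{q\in\cW(Q)\cap\cA\\q\neq Q,\ s(q)\leq\sigma}}
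u^{\beta-d-4}\,w(\cR(Q,q)).
\]
Changing $T_Q$ into $S_Q$ affects at most three terms of the score, each by at
most $e_Q$. With $\Lambda=3\sum_{Q\in\cA}e_Q$, the bound on the score follows
from Step 3 and (\ref{eq:cover}). Note that $\Lambda$ does not depend on $P'$
or $Z_0$.

\emph{Step 5: the expected error.}
Divide $Q$ into $k^d$ equal cubes. By (\ref{eq:cross}) and
Lemma~\ref{lem:pierce}, $\cK(Q)$ is hit by $C_0k^d$ barycenters. Then
(\ref{eq:ply}) gives $w(\cK(Q))\leq C_0k^{d+1}W^*/m$. So the first terms of the
$e_Q$ add up to $O(k^{\beta-3}W^*)=O(W^*/k)$.

For the other terms, fix the relative size $u$. Then $q$ determines $Q$, we
have $u(q)\leq u$, and $\cR(Q,q)$ is contained in
\[
\cR_u(q)=\{B\in\cB:B\cap q\neq\emptyset,\ s(q)/u\leq s(B)\leq s(q)\}.
\]
This set depends only on $u$ and the cube $q$. By Lemma~\ref{lem:pierce} it is
hit by $C_0u^d$ barycenters. By (\ref{eq:prune}), the union of these sets over
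$q\in\cA$ therefore weighs at most $3C_0u^dW^*$. A ball belongs to at most
$2^d(1+\log_2u)$ of them. So for every $\xi$,
\[
\sum_{q\in\cA}w(\cR_u(q))=O(u^d\log(2u)\,W^*).
\]
For each side $s\leq\sigma$, condition on $\xi\bmod s$ and apply
(\ref{eq:prob}) to the cells of $\cA$ of that side. Summing over $s$, we get
\[
\E\sum_{q\in\cA,\ s(q)\leq\sigma}1_{\{u(q)\leq u\}}\,w(\cR_u(q))
=O(u^{d+1}\log(2u)\,W^*/k).
\]
The expected total of the remaining terms is thus
$O(W^*/k)\sum_uu^{\beta-3}\log(2u)$, which is $O(W^*/k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:first}]
Run the algorithm of Lemma~\ref{lem:dp}, adding arbitrary sensors if $|Y|<m$.
We show that $\E[W^*-W(Y)]=O(\eps\cH^*)$. The theorem then follows from
Markov's inequality and (\ref{eq:HW}).

Let $\Lambda'$ be the weight of the badly cut balls in $\cB(P)$. Then
$\E\Lambda'\leq dW^*/k$ and
\begin{equation}\label{eq:kept}
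w(\cB'(P))\geq W^*-W(G)-\Lambda'.
\end{equation}

\emph{Cases A and B.}
Take $P'=P$, and let $Z_0$ be the set of birth cells of the bad bundles. By
(\ref{eq:bad}), $\E|Z_0|\leq\sum_t(m/t)\pi_t$. This is $O(m/k)$ for $\beta=3/2$
and $O(m\log k/k)$ for $\beta=1$, hence $O(\eps m)$ in both cases. By
Lemma~\ref{lem:structure} and (\ref{eq:kept}), Lemma~\ref{lem:dp} applies with
$z=2C_0|Z_0|$ and $\lambda=\Lambda+\Lambda'$. This gives the claim.

\emph{Case C.}
Here bad bundles are more frequent. They occur only where sensors are crowded,
and we pay for them by deleting sensors of little value.

Tile the plane by squares $J$ of side $\sigma$, independently of $\xi$. Let
$t_J=|P\cap J|$, and let $M_J$ be the total weight of the barycenters within
distance $R$ of $J$. We have
\begin{equation}\label{eq:mass}
f(0)\sum_{J:\,t_J>0}M_J=O(\cH^*).
\end{equation}
To see this, choose $\rho>0$ with $f(\rho)\geq f(0)/2$. All barycenters counted
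in the sum lie within distance $\rho$ of a set of $O(m)$ barycenters, and each
is counted $O(1)$ times. Such a set of sensors splits into $O(1)$ sets of at
most $m$ sensors, so its value is $O(\cH^*)$.

A bundle meets at most four tiles. Charge it to a tile that contains the most
of its points, with ties broken in a fixed order. At most $4t_J/t$ bundles of
size $t$ are charged to $J$. Let $z_J$ be the number of bad bundles charged to
$J$. Since bad bundles have size greater than $t_0$, and by (\ref{eq:bad}),
\begin{equation}\label{eq:zJ}
z_J\leq\frac{8t_J}{t_0},\qquad
\E z_J\leq\sum_{t\leq4t_J}\frac{4t_J}{t}\,\pi_t=O(t_J^{3/2}/k).
\end{equation}
Let $Z_0$ consist of the birth cells of the bad bundles and, for each $J$ with
$z_J>0$, the cells of side $s_0$ that meet $P\cap J$. Then
\[
2C_0|Z_0|\leq C_2\sum_Jz_J,\qquad C_2=2C_0\big(1+(\sigma/s_0+1)^2\big).
\]
Fix $t_0=32C_2$, so that $C_2z_J\leq t_J/4$.

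Assign each barycenter within distance $R$ of $P$ to a nearest point of $P$.
Consider a tile with $z_J>0$, and divide it into
$\lfloor\sqrt{t_J/2}\rfloor^2$ equal squares. Pairing points inside each square
yields at least $t_J/4$ disjoint pairs in $P\cap J$, each of diameter at most
$\delta_J=O(\sigma/\sqrt{t_J})$. Take the $C_2z_J$ pairs with the least assigned
weight and delete one point from each. The weight assigned to the deleted
points is at most $4C_2z_JM_J/t_J$. Let $P'$ be what remains of $P$ after all
tiles have been treated. Then $|P'|+2C_0|Z_0|\leq m$.

Consider a ball $B\in\cB'(P)\setminus\cB'(P')$ with center $b$. The point
$p\in J$ to which $b$ is assigned lies in $B$, so it was deleted. Its partner
$p'$ survives, so $p'\notin B$. If $s(B)>s_0$, then $B\in\cL(q)$ for the cell
$q\in Z_0$ of side $s_0$ that contains $p$, and $B$ is not lost. Otherwise the
radius of $B$ lies in $(a,a']$, where
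\[
a=\|b-p\|,\qquad a'=\min\{\|b-p'\|,R_0\}\leq a+\delta_J.
\]
Let $L$ be the Lipschitz constant of $f$ on $[0,R_0]$. The lost balls with
center $b$ weigh at most
$\phi_b(\tilde f(a)-\tilde f(a'))\leq\phi_b(L\delta_J+\eta)$. Since
$L\sigma=O(f(0))$, the total weight $\Lambda''$ of the lost balls satisfies
\[
\Lambda''\leq O\Big(f(0)\sum_{J:\,t_J>0}z_JM_Jt_J^{-3/2}\Big)+\eps\cH^*.
\]
By (\ref{eq:mass}) and (\ref{eq:zJ}), $\E\Lambda''=O(\eps\cH^*)$. By
Lemma~\ref{lem:structure} and (\ref{eq:kept}), Lemma~\ref{lem:dp} applies with
$z=0$ and $\lambda=\Lambda+\Lambda'+\Lambda''$. This completes the proof.
\end{proof}

\begin{remark}
The network was used only to build $X$. The proof applies to any finite set $X$
of admissible positions that contains the demand points. Taking $X$ equal to
the set of demand points answers the question in \cite[Section 6]{BH}. Adding
to it one point from each full-dimensional region of the arrangement of the
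spheres covers sensors placed freely in $\mathbb{R}^d$. This is the problem of
\cite{BH} and of the first step of \cite{GGP}. The best of $j$ independent runs
fails with probability at most $2^{-j}$.
\end{remark}

\subsection{Sensors Moving on the Network\label{sec:second}}

We describe the second step for both network models at once. Call
\emph{junctions} the endpoints of the segments and, in the collapsed model, the
barycenters. They divide $\cN$ into \emph{links}. Let $d_\cN$ be the distance
along the network, and let $\cP[i\to y]$ denote $\cP$ with $p_i$ replaced by
$y$. Fix $\delta,r_0>0$, and finite sets $Y_j\subset\cN$ such that every point
of $\cN$ is within $d_\cN$-distance $1/(j+1)$ of $Y_j$. Put
$\omega(t)=e^{-1/t}$ and $\omega(0)=0$.

\begin{definition}\label{def:iter}
The configuration $\cP^{(j+1)}$ is obtained from $\cP^{(j)}$ by two moves.
\begin{description}
\item[Probe.] Sensor $i\equiv j\pmod m$ moves to a maximizer of
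\[
\cH(\cP[i\to y])-\omega(d_\cN(p_i,y))
\]
among $y=p_i$ and the points $y\in Y_j$ with $d_\cN(p_i,y)<r_0$.

\item[Gradient move.] This move is omitted unless $f$ is $C^1$. Form the
lexicographic Voronoi partition of the current configuration, and put
$h_i(y)=\int_{V_i}f(\|b-y\|)\,d\mu(b)$. Let $g_i$ be the largest one-sided
derivative of $h_i$ at $p_i$ along a link. All sensors with $g_i>0$ move
simultaneously in a corresponding direction. Sensor $i$ starts with the step
length $\ell_i=\delta g_i$, shortened if necessary to stop at the next
junction. It halves $\ell_i$ until $h_i$ increases by at least $\ell_ig_i/2$.
\end{description}
\end{definition}

In the collapsed model, $h_i$ is $C^1$ on each closed link, since no barycenter
is interior to a link. In the full model, its one-sided derivatives exist by
dominated convergence. So the halving terminates. The gradient move is the
iteration of \cite{GGP} with an explicit step size. The probe deals with limit
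positions that lie at a junction or produce a tie between two sensors.

\begin{definition}
A configuration $\cP$ is stable if
\[
\cH(\cP[i\to y])\leq\cH(\cP)+\omega(d_\cN(p_i,y))
\]
for all $i$ and all $y\in\cN$ with $d_\cN(p_i,y)<r_0$.
\end{definition}

For any Voronoi partition of a stable configuration, and such $y$,
\begin{equation}\label{eq:crit}
h_i(y)-h_i(p_i)\leq\cH(\cP[i\to y])-\cH(\cP)\leq\omega(d_\cN(p_i,y)).
\end{equation}
Hence no $h_i$ has a positive one-sided derivative at $p_i$ along the network.
A stable configuration is therefore critical in the sense of \cite{GGP}, and it
remains so under every other rule for breaking ties.

\begin{lemma}\label{lem:ascent}
In either model, $\cH(\cP^{(j)})$ is nondecreasing and the lengths of all moves
tend to zero. If $\cH$ is continuous, every accumulation point of $\cP^{(j)}$
is stable.
\end{lemma}

\begin{proof}
A probe of length $\ell$ gains at least $\omega(\ell)$. After a gradient move,
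$\cH$ is at least the sum of the old functions $h_i$ at the new positions. So
that move gains at least
$\sum_i\ell_ig_i/2\geq\sum_i\ell_i^2/(2\delta)$. Since $\cH$ is bounded, the
gains tend to zero, and so do the lengths.

Let $\bar\cP$ be an accumulation point, and fix $i$ and $y$ with
$d_\cN(\bar p_i,y)<r_0$. As the moves vanish, $\cP^{(j)}\to\bar\cP$ along a
subsequence with $j\equiv i\pmod m$. Choose $y_j\in Y_j$ tending to $y$. For
large $j$ in the subsequence, the probe gains at least
\[
\cH(\cP^{(j)}[i\to y_j])-\cH(\cP^{(j)})-\omega(d_\cN(p_i^{(j)},y_j)).
\]
The gain tends to zero. Passing to the limit proves stability.
\end{proof}

\begin{theorem}\label{th:collapsed}
Consider the evolution of Definition~\ref{def:iter} on a collapsed network,
with $f$ of class $C^1$. For every initial configuration:
\begin{description}
\item[i)] $\cH(\cP^{(j)})$ is nondecreasing;
\item[ii)] $\cP^{(j)}$ converges to a single configuration $\bar\cP$, which is
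stable and hence critical;
\item[iii)] if $f$ is real analytic on $[0,\diam\cN]$, then $\bar\cP$ is a local
maximum of $\cH$ on $\cN^m$.
\end{description}
If $\cP^{(0)}$ comes from a successful run of the algorithm of
Theorem~\ref{th:first}, then also $\cH(\bar\cP)\geq(1-\eps)\cH^*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ascent}, only convergence and iii) need proof.

Suppose that $p_i^{(j)}$ does not converge. Its steps vanish, so its
accumulation points form a compact connected set with more than one point. This
set contains a nondegenerate closed interval $I$ in the interior of a link.

For a set $C$ of barycenters put $h_C(y)=\sum_{b\in C}\phi_bf(\|b-y\|)$. There
are finitely many such functions, each $C^1$ on $I$. Shrinking $I$ at most once
for each $C$, we may assume that every $h_C$ is either constant on $I$, or
satisfies $|h_C'|\geq c$ on $I$ for a fixed $c>0$.

Consider a gradient move that starts with sensor $i$ in $I$, at distance at
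least $|I|/4$ from its ends, and with $h_{V_i}$ of the second kind. By uniform
continuity of the derivatives, there is a fixed $\ell_*>0$ such that every step
of length at most $\ell_*$ passes the halving test. The step taken then has
length at least $\min\{\delta c,|I|/4,\ell_*/2\}$. Hence such moves do not
occur for large $j$.

Take $j$ so large that this holds from then on, that all later moves are
shorter than $|I|/12$, and that $p_i^{(j)}$ is in the middle third of $I$.
After the probe, sensor $i$ is at a point $y\in I$ at distance at least $|I|/4$
from the ends. So $h_{V_i}$ is constant on $I$ for the partition formed at that
moment, and the gradient move leaves the sensor at $y$.

Suppose that $y\neq p_i^{(j)}$. Then sensor $i$ made the probe, and $\cH$
strictly increased. But returning it to $p_i^{(j)}$ while keeping the new
partition does not change the total service. So $\cH$ was at least as large
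before the probe, a contradiction. Thus $p_i^{(j+1)}=p_i^{(j)}$. By induction
the sensor never moves again, contrary to our supposition. This proves ii).

For iii), if $\cP$ is close enough to $\bar\cP$, then a Voronoi partition of
$\cP$ is also a Voronoi partition of $\bar\cP$. For this partition,
\[
\cH(\cP)-\cH(\bar\cP)=\sum_i\big(h_{V_i}(p_i)-h_{V_i}(\bar p_i)\big).
\]
Each $h_{V_i}$ is analytic on each closed link. The function $\omega$ vanishes
to infinite order at $0$. So (\ref{eq:crit}) implies that, in each direction
from $\bar p_i$, either $h_{V_i}$ is constant or the first nonzero Taylor
coefficient of $h_{V_i}-h_{V_i}(\bar p_i)$ is negative. There are finitely many
partitions and directions. Hence all terms of the sum are nonpositive for $\cP$
near $\bar\cP$.
\end{proof}

\begin{remark}
The proof of convergence to a single configuration also works without probes,
so it applies to the gradient iteration of \cite{GGP} with the above step
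sizes. The probes are used only to show that the limit is stable. Part iii)
covers the hyperbolic tangent profile in the case study of \cite{GGP}.
\end{remark}

\section{Deployment over a Full Network\label{sec:full}}

Now let $\cH$ be the objective of the full network. Let $\cH_r$ be that of the
$r$-collapsed network, where $\phi_b$ is the mass of the part with midpoint
$b$. Let $\cH_0>0$ be any known lower bound on $\cH^*$, for instance the value
of one configuration. Put
\[
r=\frac{\eps\cH_0}{8m|\cS|f(0)\|\phi\|_\infty}.
\]
The number of barycenters is at most $|\cS|+\mathrm{length}(\cN)/r$. We suppose
that this collapsed instance is presented as in Assumption~\ref{ass:input}.

\begin{theorem}\label{th:full}
Let $f$ be a performance function, possibly discontinuous. Compute $\cP^{(0)}$
by applying Theorem~\ref{th:first} to $\cH_r$ with accuracy $\eps/2$. Then run
the evolution of Definition~\ref{def:iter} on the full network. We have:
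\begin{description}
\item[i)] $\cH(\cP^{(j)})$ is nondecreasing;
\item[ii)] $\cP^{(j)}$ converges to the set of stable configurations;
\item[iii)] with probability at least $1/2$,
$\cH(\cP^{(j)})\geq(1-\eps)\cH^*$ for all $j$.
\end{description}
Parts i) and ii) hold for every initial configuration.
\end{theorem}

\begin{proof}
The function $f$ has countably many jumps, and a sphere meets $\cN$ in finitely
many points. By dominated convergence, $\cH$ is continuous. Parts i) and ii)
follow from Lemma~\ref{lem:ascent} and compactness.

Along a segment, $b\mapsto f(\|b-p_i\|)$ is first non-decreasing and then
non-increasing, so its total variation is at most $2f(0)$. The maximum of $m$
such functions has total variation at most $2mf(0)$. Collapsing one part
changes the objective by at most its mass times the oscillation of the
integrand on it. Each mass is at most $r\|\phi\|_\infty$. Hence
\[
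|\cH-\cH_r|\leq2m|\cS|f(0)\|\phi\|_\infty\,r\leq\eps\cH^*/4.
\]
After a successful run,
$\cH(\cP^{(0)})\geq(1-\eps/2)(1-\eps/4)\cH^*-\eps\cH^*/4\geq(1-\eps)\cH^*$.
Part iii) now follows from i).
\end{proof}

\section{A Worst-Case Study\label{sec:hard}}

We now examine whether the exponent $1/\eps^{d-1}$ can be lowered. Fix a
performance function equal to $1$ on $[0,1/2]$ and to $0$ on $[2/3,\infty)$. It
may be the disk sensor $1_{[0,2/3)}$, or it may be smooth. Let $\vc(\Gamma)$
denote the least size of a vertex cover of a graph $\Gamma$.

We use two known constructions. For $d\geq3$, a graph with $e$ edges and no
isolated vertex is a minor of the $d$-dimensional grid of side
$O(e^{1/(d-1)})$, by an explicit polynomial-time wiring
\cite[Theorem 26]{BBKMZ}. In the plane, a crossing of two edges can be replaced
by a fixed plane graph so that $\vc$ increases by exactly $13$ \cite{GJS}.

We also use \emph{splitting}: replace a vertex by a path $v_1v_0v_2$ and share
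its edges between $v_1$ and $v_2$. This increases $\vc$ by exactly $1$. Indeed,
a minimum cover may be assumed to meet the path in $\{v_1,v_2\}$ or in
$\{v_0\}$, and these correspond to taking or omitting the old vertex.
Subdividing an edge twice is a special case.

\begin{theorem}\label{th:hard}
Fix $d\geq2$ and $\gamma\in(0,1)$. Given an integer $a\geq1$ and a graph
$\Gamma$ with $\nu$ vertices and maximum degree $3$, one can construct in
polynomial time a collapsed network in $\mathbb{R}^d$ with $N$ barycenters of
unit weight, a number $m$, and an accuracy $\eps=\Theta(\nu^{-1/(d-1)})$, such
that
\begin{description}
\item[i)] if $\vc(\Gamma)\leq a$, then $\cH^*=N$;
\item[ii)] if $\vc(\Gamma)\geq a+\gamma\nu$, then $\cH^*<(1-\eps)N$.
\end{description}
Consequently, an approximation scheme with running time
$2^{o(1/\eps^{d-1})}n^{O(1)}$ distinguishes these two cases in time
$2^{o(\nu)}$.
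\end{theorem}

\begin{proof}
Discard isolated vertices. We first find a graph $\Gamma'$, with
$\vc(\Gamma')-\vc(\Gamma)$ known, that has a subdivision in the integer grid
using $O(\nu^{d/(d-1)})$ grid edges. For $d\geq3$ take $\Gamma'=\Gamma$, since a
minor of maximum degree $3$ is a topological minor.

For $d=2$, draw $\Gamma$ by grid paths in a square of side $O(\nu)$. To do so,
put the vertices on one row, give each of them three columns, and give each
edge a row of its own. Paths then meet only at common endpoints or at
right-angle crossings. Replace each crossing by the crossover graph, with its
vertices split so that it stays plane and has maximum degree $3$. This fixed
graph has a grid drawing in a box of constant size, with one edge leaving
through each side. Refining the grid by a constant factor makes room for all
the copies.

Dilate the drawing by $6$ and cut it into unit segments. Each edge of $\Gamma'$
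is now a path with an even number of segments. On one dilated grid edge of each
path, choose planar coordinates in which this edge joins $(0,0)$ to $(6,0)$.
Replace its two middle segments by the three segments through
\[
(2,0),\quad(5/2,\,6/7),\quad(7/2,\,6/7),\quad(4,0).
\]
The resulting network, viewed as a graph $\Gamma''$, arises from $\Gamma'$ by
subdividing every edge an even number of times. So
$\vc(\Gamma'')=\vc(\Gamma)+c$ for a known integer $c$. Put $m=a+c$.

All segments have length in $[0.99,1]$. Adjacent segments form angles of at
least $90^\circ$, and disjoint segments are at distance at least $0.99$. Take
$r=1$, so that each segment carries one barycenter, and give it weight $1$.

Consider a sensor on a segment $[v,v']$, no farther from $v$ than from $v'$.
The barycenter of any segment not incident to $v$ is at distance at least
$0.99/\sqrt2>2/3$ from it. A sensor at $v$ gives full service to the barycenters
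of all segments incident to $v$. So moving the sensor to $v$ loses nothing.
Hence $\cH^*$ is the largest number of edges of $\Gamma''$ that $m$ vertices can
cover.

This proves i). In case ii), any $m$ vertices leave at least $\gamma\nu$ edges
uncovered, so $\cH^*\leq N-\gamma\nu$. We have $N\leq C\nu^{d/(d-1)}$ for a
constant $C\geq1$, and we take $\eps=\gamma\nu^{-1/(d-1)}/(2C)$.
\end{proof}

\begin{remark}
The randomized Gap Exponential Time Hypothesis \cite{Dinur,MR}, together with
the linear-size reductions of \cite{PY} and splitting, excludes time
$2^{o(\nu)}$ for this gap problem for some $\gamma>0$. Under that hypothesis the
exponent in Theorem~\ref{th:first} is optimal up to a constant factor in cases
A and C, and up to a factor $O(\log^3(1/\eps))$ in case B. The preprint
\cite{Exact} reports an announced algorithm that, if correct, would refute the
hypothesis. We have not examined that claim. Theorem~\ref{th:hard} is an
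unconditional reduction, and no theorem of this paper depends on the
hypothesis.
\end{remark}

\section{Conclusions and Future Works\label{sec:concl}}

The two-step design of \cite{GGP} can deliver a critical point that is
$(1-\eps)$-optimal among all deployments. The off-line work is polynomial in
the size of the collapsed instance, with a degree independent of $\eps$ and of
the number of sensors. On a collapsed network with a $C^1$ performance
function, the on-line motion has a single limit.

We have not removed the factor $\log^3(1/\eps)$ for general planar sensors, and
we have not proved convergence to a single point on the full network. The first
step is randomized and its constants are large, so it is a complexity result
and has not been implemented. A deterministic version, and a version with a
small polynomial factor, are natural next goals.

\appendix
\section{Two Geometric Lemmas}

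The first lemma is a form of the argument behind the Besicovitch covering
theorem.

\begin{lemma}\label{lem:pierce}
There is an integer $C_0=C_0(d)$ with the following property. Let finitely many
open balls of radius greater than $s/4$ all meet a cube of side $s$. Then at
most $C_0$ of their centers hit all of them, and these centers can be found in
polynomial time. This applies in particular to balls of scale at least $s$.
\end{lemma}

\begin{proof}
Scan the balls by increasing radius, and select the center of each ball not yet
hit. Two selected centers $c,c'$, with radii $\rho,\rho'$, satisfy
$\|c-c'\|\geq\max\{\rho,\rho'\}>s/4$. Put the origin in the cube. By a volume
argument, $O(1)$ selected centers have norm at most $2\sqrt d\,s$.

Now suppose that $2\sqrt d\,s<\|c\|\leq\|c'\|$, and that the unit vectors in the
directions of $c$ and $c'$ are at distance at most $1/2$. Then
\[
\|c-c'\|\leq\|c\|/2+(\|c'\|-\|c\|)<\|c'\|-\sqrt d\,s<\rho',
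\]
a contradiction. So the directions of the remaining selected centers are
$1/2$-separated, and there are $O(1)$ of them.
\end{proof}

The second lemma is Dudley's packing argument \cite{Dudley}, applied to the
atoms of Section~\ref{sec:first}.

\begin{lemma}\label{lem:pack}
Let $\cR\subseteq\cB'$ and $0<\theta\leq1$. Suppose that the intersections of
$M$ atoms with $\cR$ have pairwise symmetric differences of weight greater than
$\theta w(\cR)$. Then $M\leq(2/\theta)^{O(1)}$.
\end{lemma}

\begin{proof}
An atom is specified by $d+2$ real numbers: a corner of $x$, the side of $x$,
and $h$. Whether a given ball belongs to it is decided by the signs of $O(1)$
polynomials of degree at most $2$ in these numbers. A list of $j$ polynomials
of bounded degree in $d+2$ variables has $O(j^{d+2})$ sign patterns
\cite{Warren,PR}. So the atoms cut out $O(j^{d+2})$ subsets from any $j$ balls.

We may assume $M\geq2$, so that $w(\cR)>0$. Draw
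$j=\lceil2\theta^{-1}\ln M\rceil$ balls from $\cR$ independently, with
probabilities proportional to their weights. Two of the $M$ atoms agree on the
whole sample with probability at most $e^{-\theta j}\leq M^{-2}$. Hence some
sample distinguishes all of them. Thus $M=O((\theta^{-1}\ln M)^{d+2})$, which
gives the bound.
\end{proof}

\end{document}
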